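# An Inverse-Square Law for the Pseudo-Prior in Classified Mixed Model Prediction

Claude

*Autonomous unpublished manuscript*

Pseudo-Bayesian classified mixed model prediction matches a new subject to a class of the training data with the help of a working distribution for the class index, called the pseudo-prior. Existing theory does not say which pseudo-prior to use. We show that it is enough to rank the classes by plausibility and give the class of rank $i$ the weight $1/i^2$. Under the balanced nested-error regression model, and for every true distribution that agrees with the ranking, the probability of mismatch is then at most $\pi/2$ times that of an oracle who knows the true distribution, plus a term that does not depend on the number of classes. The bound holds at all sample sizes. No matching procedure can improve on $\pi/2$, and a decreasing weight sequence that attains it must be regularly varying with index $-2$. For prediction of the mixed effect, the same weights are within an absolute constant factor of the best predictor unless the class is nearly known in advance, whereas using the true distribution as the pseudo-prior can lose an unbounded factor. Among classified predictors the sharp constant is $3\pi/4$ when the number of classes grows slowly. The matching result extends asymptotically to estimated parameters.

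*Key Words.* Classified mixed model prediction, competitive minimaxity, complete class, matching, oracle inequality, pseudo-prior, random effects, ranks

## 1 Introduction

Classified mixed model prediction (CMMP; Jiang *et al.* 2018) predicts a mixed effect for a new subject by deciding which training class the subject belongs to, and then borrowing the random effect of that class. It has been extended to binary responses (Sun *et al.* 2018) and to extrapolation (Rao, Li and Jiang 2024). Ma and Jiang (2023a) observed that outside information, such as the subject's position in a network, can guide the matching. They express this information as a working distribution for the class index, the *pseudo-prior*, and match by the mode of the resulting pseudo-posterior. See Ma and Jiang (2023b) for generalized linear mixed models.

The pseudo-prior is not assumed to be true. Ma and Jiang (2023a) proved consistency, and a form of asymptotic optimality, for essentially every pseudo-prior when the number of classes is bounded or grows slowly. Their optimality is measured on a scale at which the differences between pseudo-priors vanish. In terms of the ratio of mismatch probabilities, however, the choice can cost a factor proportional to the number of classes (Example 1 below). Which pseudo-prior, then, should one use, and how much must one know about the true distribution in order to choose it?

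A network seldom supplies probabilities, but it readily supplies an order: the subject's own community first, then the community with which the subject has the most ties, and so on. We show that the order is nearly all that is needed, and we find the exact price of knowing nothing else.

Suppose that the training data follow the nested-error regression model
$$y_{ij}=x_{ij}'\beta+\alpha_i+\epsilon_{ij},\qquad 1\le i\le m,\ 1\le j\le k_i, \tag{1}$$
and that the new observations satisfy
$$y_{{\rm n}j}=x_{{\rm n}j}'\beta+\alpha_\gamma+\epsilon_{{\rm n}j},\qquad 1\le j\le k_{\rm n}. \tag{2}$$
The random effects are $N(0,\sigma^2)$, the errors are $N(0,\tau^2)$, the class index $\gamma$ has an unknown distribution $p=(p_1,\dots,p_m)$, and all of these are independent. The mixed effect of interest is $\theta=x_{\rm n}'\beta+\alpha_\gamma$. We write ${\rm P}_i$ and ${\rm E}_i$ for probability and expectation given $\gamma=i$.

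We denote the pseudo-prior by $w$, reserving $\pi$ for the number. The maximum pseudo-posterior matching (MPPM) maximizes $w_if(y|\gamma=i)$ over $i$, where $y$ stands for all the responses. The ideal choice $w=p$ gives the maximum posterior matching (MPM), which minimizes the probability of mismatch. Our proposal is to label the classes in decreasing order of plausibility, before looking at the responses, and to take
$$w_i\propto i^{-2}. \tag{3}$$
There is no tuning parameter. We call $p$ *ordered* if $p_1\ge\dots\ge p_m$.

Until Section 4 we assume that $k_i=k$ and that $\beta,\sigma^2,\tau^2$ are known. Let $r_i=\bar y_{i\cdot}-\bar x_{i\cdot}'\beta$, $r_{\rm n}=\bar y_{{\rm n}\cdot}-\bar x_{{\rm n}\cdot}'\beta$ and $B=k\sigma^2/(\tau^2+k\sigma^2)$. Then $\xi_i=\alpha_i-Br_i$ is $N(0,B\tau^2/k)$ and independent of the training data. With $X_i=\sqrt B\,r_i/\sigma$ and $Y=r_{\rm n}/(\sigma\sqrt B)$, we have
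$$Y=X_\gamma+\delta Z,\qquad \delta^2=\frac{\tau^2}{\sigma^2}\Big(\frac1k+\frac1{Bk_{\rm n}}\Big), \tag{4}$$
where $X_1,\dots,X_m,Z$ are independent $N(0,1)$ variables, independent of $\gamma$. The within-class deviations of the residuals are independent noise, and all our lower bounds allow randomized procedures. The MPPM under (3) is
$$\hat\gamma={\rm argmin}_{1\le j\le m}\{Z_j^2+4\log j\},\qquad Z_j=(Y-X_j)/\delta . \tag{5}$$

*Note.* Model (4) can be read as the transmission of a message $\gamma$ by a random code, and the closest results outside CMMP are in information theory. Gallager (1968, Problem 5.16) bounded the error of the decoder that knows $p$. Csiszár (1980) and Merhav (2015) gave decoders that do not know $p$ and attain the right exponential rate. Our criterion is a version of the competitive minimax criterion of Feder and Merhav (2002). General methods for merging decoders (Feder and Lapidoth 1998; Elkayam and Feder 2026) have guarantees with a factor that grows with the number of decoders merged. Here the factor is free of $m$ and is determined exactly.

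Weights that depend only on rank are classical in data compression (Elias 1975; Rissanen 1983). There, the minimax weights for ordered distributions are of order $1/i$, and their redundancy is unbounded in $m$ (Ryabko 1979). To our knowledge, the optimality of $1/i^2$ for matching and prediction is new.

Section 2 treats matching and Section 3 treats prediction. Section 4 allows unknown parameters and unequal class sizes, and Section 5 contains some discussion. The longer proofs are in the Supplementary Material, which follows the references.

## 2 Optimality of the inverse-square law in matching

For a class matcher $\check\gamma$, write $M_i(\check\gamma)={\rm P}_i(\check\gamma\ne i)$ and $M(\check\gamma,p)=\sum_ip_iM_i(\check\gamma)$. Let $M^*(p)$ be the minimum of $M(\check\gamma,p)$, attained by the MPM.

Let $u_l$ be the uniform distribution on $\{1,\dots,l\}$ and $b_l=M^*(u_l)$. By symmetry, the average of $M_i(\check\gamma)$ over any $l$ classes is at least $b_l$. An ordered $p$ is a mixture of the $u_l$ with weights $\lambda_l=l(p_l-p_{l+1})$, where $p_{m+1}=0$. Thus
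$$p=\sum_l\lambda_lu_l,\qquad M^*(p)\ge\sum_l\lambda_lb_l. \tag{6}$$

### 2.1 Finite-sample bounds

**Theorem 1 (oracle inequality and more).** For all $m,k,k_{\rm n},\sigma^2$ and $\tau^2$, the matcher (5) has the following properties.

(I) For every $p$, $M(\hat\gamma,p)\le\sqrt2\,\delta\sum_i ip_i$.

(II) For every ordered $p$,
$$M(\hat\gamma,p)\le\frac\pi2M^*(p)+4\delta. \tag{7}$$
More generally, let $p$ be arbitrary, and let $i^*$ be the rank of class $i$ when the classes are sorted by decreasing $p_i$. If $i\le ci^*$ for all $i$, then (7) holds with its right side multiplied by $c$.

(III) Let $\check\gamma$ be any matcher, and label the classes so that $M_1(\check\gamma)\le\dots\le M_m(\check\gamma)$. With this labeling in (5),
$$M_i(\hat\gamma)\le\pi M_i(\check\gamma)+5\delta,\qquad 1\le i\le m.$$

Part (III) is an approximate complete class theorem. Whatever information a matcher exploits, some ranking nearly reproduces its performance at all classes at once.

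Some additive term is needed in (7), because $M^*(p)=0$ when $p_1=1$. The term $4\delta$ has the order of the error in deciding between two classes, and it is negligible whenever $M^*(p)/\delta\to\infty$.

Part (I) also improves the Bhattacharyya form of Gallager's bound for the MPM, which has $(\sum_i\sqrt{p_i})^2$ in place of $\sum_iip_i$. For ordered $p$ the former is never smaller, and it can be larger by a factor of order $\log m$ (see Arikan 1996).

The proof uses three lemmas. The first shows where the exponent 2 comes from. For $a\in\{0,2\}$, define
$$L_{a,i}(\check\gamma)={\rm E}_i\{|X_{\check\gamma}-X_i|^a1_{(\check\gamma\ne i)}\},\qquad H_a=\frac1{2\sqrt\pi}\int|v|^ae^{-v^2/8}dv .$$
Then $L_{0,i}=M_i$, $H_0=\sqrt2$ and $H_2=4\sqrt2$.

**Lemma 1 (the risk is at most linear in the rank).** $L_{a,i}(\hat\gamma)\le H_a\,i\,\delta^{a+1}$.

*Proof:* Let $\gamma=i$. For $j\ne i$, put $D_j=(X_j-X_i)/\delta$, and let $\Lambda_j=\exp(D_jZ-D_j^2/2)$ be the likelihood ratio of class $j$ to class $i$. If $\hat\gamma=j$, then $j\le i\sqrt{\Lambda_j}$. The pairs $(D_j,\Lambda_j)$ have a common distribution, that of $(D,\Lambda)$, say. Hence
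$$L_{a,i}(\hat\gamma)\le\delta^a{\rm E}\Big\{|D|^a\sum_{j\ge1}1_{(j\le i\sqrt\Lambda)}\Big\}\le i\delta^a{\rm E}(|D|^a\sqrt\Lambda).$$
Finally, ${\rm E}(\sqrt\Lambda|D)=e^{-D^2/8}$, and the density of $D$ is at most $\delta/(2\sqrt\pi)$. □

When $i$ is of order $1/\delta$ or larger, several wrong classes compete at once and pairwise comparisons no longer suffice. Let $X,Z\sim N(0,1)$ and $U\sim{\rm Uniform}(0,1)$ be independent, and put
$$W=2\delta e^{-X^2/2},\qquad V=|Z|/\sqrt{2\pi},\qquad \Psi(x)={\rm E}(1-e^{-xW}).$$
The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi'(0)=\sqrt2\,\delta$.

**Lemma 2 (Poisson-type bounds).** For all $i,l\le m$,
$$M_i(\hat\gamma)\le\Psi(i)+1.6\delta,\qquad b_l\ge{\rm E}\Psi\{(l-1)V\}-0.5\delta .$$

Lemma 2 is proved in Section S.1. The next lemma compares its two bounds by a sign-change argument in the manner of Karlin and Novikoff (1963).

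**Lemma 3 (comparison).** For $x\ge0$, we have ${\rm E}\Psi(xU)\le(\pi/2){\rm E}\Psi(xV)$ and $\Psi(x)\le\pi{\rm E}\Psi(xV)$.

*Proof:* Let $(\tilde U,c)$ be $(U,\pi/2)$ or $(1,\pi)$, and put $\Gamma(t)=c{\rm P}(V>t)-{\rm P}(\tilde U>t)$. By conditioning on $W$, it is enough to show that, for $s>0$,
$$c{\rm E}(1-e^{-sV})-{\rm E}(1-e^{-s\tilde U})=s\int_0^\infty e^{-st}\Gamma(t)dt\ge0 .$$
Since ${\rm E}V=1/\pi$ and ${\rm E}V^2=1/(2\pi)$, we have $\int\Gamma=0$. Also $\int t\Gamma(t)dt$ equals $1/8-1/6$ or $1/4-1/2$, so it is negative.

The function $\Gamma$ is convex on $[0,1)$, and it is positive at $0$ and on $[1,\infty)$. Thus $\{\Gamma<0\}$ is an interval with endpoints $t_1<t_2$. Let $\ell$ be the linear function that agrees with $e^{-st}$ at $t_1$ and $t_2$. By convexity, $\{e^{-st}-\ell(t)\}\Gamma(t)\ge0$. Since $\ell$ has negative slope, $\int e^{-st}\Gamma\ge\int\ell\,\Gamma>0$. □

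*Proof of Theorem 1:* Part (I) is Lemma 1 with $a=0$.

For (II), put $\bar\Psi={\rm E}\Psi\{(l-1)U\}$. The trapezoidal rule underestimates the integral of a concave function, so
$$\sum_{i=0}^{l-1}\Psi(i)\le(l-1)\bar\Psi+\frac{\Psi(0)+\Psi(l-1)}2\le l\bar\Psi .$$
Also $\Psi(i)\le\Psi(i-1)+\sqrt2\,\delta$. By Lemmas 2 and 3,
$$\frac1l\sum_{i=1}^l\{\Psi(i)+1.6\delta\}\le\frac\pi2(b_l+0.5\delta)+(\sqrt2+1.6)\delta\le\frac\pi2b_l+4\delta .$$
In view of (6), every ordered $p$ satisfies
$$\sum_ip_i\{\Psi(i)+1.6\delta\}\le\frac\pi2M^*(p)+4\delta, \tag{8}$$
and (7) follows from Lemma 2. The extension follows in the same way, because $\Psi(i)\le\Psi(ci^*)\le c\Psi(i^*)$.

For (III), the labeling implies $M_i(\check\gamma)\ge b_i$. Lemmas 2 and 3 give
$$M_i(\hat\gamma)\le\Psi(i-1)+(\sqrt2+1.6)\delta\le\pi(b_i+0.5\delta)+(\sqrt2+1.6)\delta\le\pi b_i+5\delta.\qquad\square$$

### 2.2 Sharpness of the constant and of the exponent

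**Theorem 2 (optimality of $\pi/2$ and necessity of the inverse square).**

(I) Let $0\le\kappa<\pi/2$ and $0\le C<\infty$. For every sufficiently large $m$ there is $\delta_m>0$ such that, when $\delta\le\delta_m$, no matcher $\check\gamma$ satisfies
$$M(\check\gamma,p)\le\kappa M^*(p)+C\delta\quad\text{for all ordered }p. \tag{9}$$

(II) Let $w_1\ge w_2\ge\dots>0$ be a fixed sequence. Suppose that, for some $C$, the MPPM with pseudo-prior proportional to $(w_1,\dots,w_m)$ satisfies (9) with $\kappa=\pi/2$ for all $m$ and $\delta$. Then, for every $c>1$,
$$w_{\lfloor cl\rfloor}/w_l\longrightarrow c^{-2}\quad\text{as }l\to\infty .$$

The proof is in Section S.3. Part (I) covers all matchers, pseudo-Bayesian or not. Thus $\pi/2$ is exactly the price of knowing the order of the probabilities but not their values.

**Example 1.** The network working model of Ma and Jiang (2023a, eq. (3)) gives one weight to class 1 and a common weight to all other classes. Whatever these weights are, symmetry gives $M_2\ge b_{m-1}$. By Section S.2, $b_l\sim(l-1)\sqrt2\,\delta/\pi$ as $\delta\to0$. If $p=u_2$, the mismatch probability under this working model is therefore asymptotically at least $(m-2)/2$ times that of the MPM. For (5), the corresponding ratio is at most $3\pi/2$ for every $m$, by Theorem 1(I).

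## 3 Optimality of the inverse-square law in prediction

Let $\rho=Bk_{\rm n}/(Bk_{\rm n}+k)$. Given $\gamma=i$, regressing $\xi_i$ on $r_{\rm n}-Br_i=\xi_i+\bar\epsilon_{{\rm n}\cdot}$ gives
$$\theta=x_{\rm n}'\beta+\rho r_{\rm n}+(1-\rho)\sigma\sqrt B\,X_i+\zeta,$$
where $\zeta\sim N(0,\rho\tau^2/k_{\rm n})$ is independent of the data. Any predictor can be written as $\check\theta=x_{\rm n}'\beta+\rho r_{\rm n}+(1-\rho)\sigma\sqrt B\,T$ for some statistic $T$. Its mean squared prediction error (MSPE) is
$${\rm E}_i(\check\theta-\theta)^2=\frac{\rho\tau^2}{k_{\rm n}}+(1-\rho)^2B\sigma^2S_i(\check\theta),\qquad S_i(\check\theta)={\rm E}_i(T-X_i)^2. \tag{10}$$
The first term is the minimum MSPE when $\gamma$ is known, so $S_i$ measures the cost of not knowing the class. Write $S(\check\theta,p)=\sum_ip_iS_i(\check\theta)$.

We call $\check\theta$ *classified* if $T=X_{\check\gamma}$ for a matcher $\check\gamma$, that is, if it is the best predictor computed as though $\check\gamma$ were the true index. In that case $S_i=L_{2,i}$. Let $\hat\theta$ be the classified predictor based on (5).

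### 3.1 Comparison with all predictors

**Theorem 3 (approximate complete class).** There is an absolute constant $C$ such that the following hold for all $m\ge2$, $k$, $k_{\rm n}$, $\sigma^2$ and $\tau^2$.

(I) Let $\check\theta$ be any predictor, and label the classes so that $S_1(\check\theta)\le\dots\le S_m(\check\theta)$. With this labeling in (5), $S_i(\hat\theta)\le CS_i(\check\theta)$ for all $i\ge2$, and $S_1(\hat\theta)\le CS_2(\check\theta)$.

(II) For every ordered $p$ with $p_1<1$, and every predictor $\check\theta$, which may depend on $p$,
$$S(\hat\theta,p)\le\frac{C}{1-p_1}S(\check\theta,p).$$

The exception at the first class is unavoidable, since $T=X_1$ has $S_1=0$. The theorem rests on the following lemma, proved in Section S.4. Put $\bar\delta=\min(\delta,1)$ and $\psi_l=\min(l\bar\delta^3,\bar\delta^2)$.

**Lemma 4 (upper and lower bounds of the same order).** We have $S_i(\hat\theta)\le114\psi_i$ for all $i$. There is an absolute constant $c_0>0$ such that, for any predictor, the average of $S_i$ over any $l\ge2$ classes is at least $c_0\psi_l$.

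*Proof of Theorem 3:* In (I), the labeling gives $S_i(\check\theta)\ge c_0\psi_i$ for $i\ge2$, and the claim follows because $\psi_l$ is nondecreasing. In (II), the mixture in (6) gives $S(\hat\theta,p)\le114\sum_l\lambda_l\psi_l$, while
$$S(\check\theta,p)\ge c_0\sum_{l\ge2}\lambda_l\psi_l\ge c_0(1-\lambda_1)\sum_l\lambda_l\psi_l .$$
Since $\lambda_1\le p_1$, the result follows. □

*Note.* By (10), Theorem 3 also holds for the MSPE itself. The predictor of Ma and Jiang (2023a) is $x_{\rm n}'\beta+Br_{\hat\gamma}$, which uses the new responses only for matching. Its error is $\sigma\sqrt B(X_{\hat\gamma}-X_i)-\xi_i$, so its MSPE is at most $2(1-\rho)^{-2}$ times that of $\hat\theta$. Under their condition that $k/(k+k_{\rm n})$ is bounded away from zero, the MSPE statements therefore apply to it as well, with $C$ depending on that bound.

The true distribution, used as the pseudo-prior, does not have property (II).

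**Example 2.** Let $p_1=1/2$ and $p_i=1/\{2(m-1)\}$ for $i\ge2$, so that the network working model is correct. Let $\delta\to0$ with $2\delta^2\log(m-1)\ge1$. The MPM selects class 1 whenever $|Y-X_1|<1$. For $i\ge2$, the corresponding classified predictor has
$$S_i\ge{\rm E}\{(X_1-X_i)^21_{(|X_i-X_1+\delta Z|<1)}\},$$
which tends to a positive limit. In contrast, $S_i(\hat\theta)\le114\delta^2\to0$ for every $i$. That a posterior mode may perform better under a wrong prior is known in other settings (e.g., Gribonval 2011).

### 3.2 The sharp constant among classified predictors

Let $S^*(p)$ be the minimum of $S(\check\theta,p)$ over classified predictors.

**Theorem 4 (optimality of $3\pi/4$).**

(I) If $m\delta\to0$, then, uniformly over ordered $p$,
$$S(\hat\theta,p)\le\Big\{\frac{3\pi}4+o(1)\Big\}S^*(p)+4\sqrt2\,\delta^3 .$$

(II) Let $0\le\kappa<3\pi/4$ and $0\le C<\infty$. For every sufficiently large $m$ there is $\delta_m>0$ such that, when $\delta\le\delta_m$, no classified predictor satisfies $S(\check\theta,p)\le\kappa S^*(p)+C\delta^3$ for all ordered $p$.

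The proof is in Section S.3. The condition $m\delta\to0$ is weaker than the growth conditions of Ma and Jiang (2023a).

## 4 Unknown parameters and unequal class sizes

Let $\hat\beta$ and $\hat\tau^2$ be estimators based on the training data. The practical form of (5) is
$$\hat\gamma_{\rm e}={\rm argmin}_{1\le j\le m}\{\hat Z_j^2+4\log j\},\qquad \hat Z_j=\frac{\bar y_{{\rm n}\cdot}-\bar y_{j\cdot}-(\bar x_{{\rm n}\cdot}-\bar x_{j\cdot})'\hat\beta}{\hat\tau(k_j^{-1}+k_{\rm n}^{-1})^{1/2}}.$$
It involves neither $\sigma^2$ nor the intercept, which cannot be estimated consistently when $m$ is bounded. Put $k_*=\min_ik_i$ and $\delta_*=(\tau/\sigma)(k_*^{-1}+k_{\rm n}^{-1})^{1/2}$.

**Theorem 5 (oracle inequality with estimated parameters).** Let $\sigma^2,\tau^2$ be fixed and $k_*,k_{\rm n}\to\infty$. Assume that

(i) either the $k_i$ are equal, with $m$ arbitrary, or $k_{\rm n}\log(mk_{\rm n})/k_*\to0$;

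(ii) for every $\eta>0$, with probability $1-o(\delta_*)$,
$$|\hat\tau/\tau-1|\le\eta,\qquad\max_j|(\bar x_{{\rm n}\cdot}-\bar x_{j\cdot})'(\hat\beta-\beta)|\le\eta\delta_* .$$

Then, uniformly over ordered $p$,
$$M(\hat\gamma_{\rm e},p)\le\{1+o(1)\}\Big\{\frac\pi2M^*(p)+4\delta_*\Big\},$$
where $M^*(p)$ refers to the MPM that knows $p,\beta,\sigma^2$ and $\tau^2$.

The proof is in Section S.5. To see when (ii) holds, let $N=\sum_ik_i$ and $d_x=\max_j|\bar x_{{\rm n}\cdot}-\bar x_{j\cdot}|$, and use the within-class least squares estimators with a fixed number of covariates. The first requirement follows from Chebyshev's inequality. The second follows from the normal tail bound, provided that the estimated slopes have covariance matrix $O(N^{-1})$ and $d_x^2\log(1/\delta_*)=o(N\delta_*^2)$.

## 5 Conclusion and discussion

The choice of a pseudo-prior can be reduced to the choice of a ranking. One adds four times the logarithm of each class's rank to its squared standardized distance from the new subject, and takes the minimum. Relative to full knowledge of the class distribution, and up to an additive term free of $m$, this costs a factor $\pi/2$ in matching, and no procedure costs less. If no class is placed more than $c$ times as far down the list as it should be, the bound grows by at most the factor $c$.

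The counting step in Lemma 1 uses only that the likelihood ratios of the wrong classes are identically distributed. The bound $M_i\le i\,{\rm E}\sqrt\Lambda$ therefore holds under (3) in any model with exchangeable classes, including generalized linear mixed models with a common design. We have obtained the sharp constants only for the normal model.

Several questions remain. We have treated only the case in which the new subject belongs to one of the training classes, and the prediction results assume known parameters. The additive constants in Theorem 1 and the constant in Theorem 3 have not been optimized, and (7) is informative only when $\delta$ is fairly small. We do not know the sharp constant when the $k_i$ are unequal and comparable to $k_{\rm n}$.

## Supplementary Material

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function.

### S.1 Proof of Lemma 2

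We use two facts.

(a) Under ${\rm P}_i$, the law of $(Y,Z)$ is within $\delta/\pi$ in total variation of that of independent standard normal variables $(X,Z)$. Indeed, given $Z$, the distance between $N(\delta Z,1)$ and $N(0,1)$ is at most $\delta|Z|/\sqrt{2\pi}$.

(b) For $x,c\ge0$, we have $e^{-x}-\exp(-xe^c)\le c/e$, because the derivative in $c$ is at most $1/e$.

*Upper bound.* For use in Section S.5 we prove slightly more. For $0\le\eta<1$, let $F_{i,\eta}$ be the event that
$$(1-\eta)Z_j^2+4\log j\le(1+\eta)Z^2+2\eta+4\log i\quad\text{for some }j\ne i.$$
We claim that
$${\rm P}_i(F_{i,\eta})\le\omega\{\Psi(i)+1.6\delta\},\qquad\omega=e^{\eta/2}/(1-\eta). \tag{11}$$
The case $\eta=0$ gives the first bound of the lemma. We may assume $\delta\le5/8$, since otherwise (11) is trivial. Put
$$t=i\exp\Big\{\frac{(1+\eta)Z^2+2\eta}4\Big\},\qquad s^2=\frac{2\delta^2}{1-\eta},\qquad G_j=\exp\Big\{-\frac{(Y-X_j)^2}{2s^2}\Big\}.$$
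Then $F_{i,\eta}$ is the event that $j\le tG_j$ for some $j\ne i$.

Condition on $(Y,Z)$. The $G_j$, $j\ne i$, are independent copies of a variable $G$ with
$$g={\rm E}G=\frac{s}{\sqrt{1+s^2}}e^{-Y^2/(2+2s^2)},\qquad({\rm E}\sqrt G)^2=\frac{2s^2}{1+2s^2}e^{-Y^2/(1+2s^2)}\le2sg .$$
Let $q_j={\rm P}(tG\ge j)$, and let $G'$ be another independent copy of $G$. Then
$$\sum_{j\ge1}q_j\le tg,\qquad\sum_{j\ge1}q_j^2\le t\,{\rm E}\min(G,G')\le t({\rm E}\sqrt G)^2\le2stg .$$
Since $1-q\ge e^{-q}(1-q^2)$ on $[0,1]$,
$$\prod_{j\ne i}(1-q_j)\ge e^{-tg}(1-2stg)\ge e^{-tg}-2s/e .$$

Now take expectations and replace $Y$ by $X$, using (a). We then have $g\le se^{-X^2/2}e^{s^2X^2/2}$, so (b) gives
$${\rm P}_i(F_{i,\eta})\le{\rm E}\{1-\exp(-tse^{-X^2/2})\}+\frac{2s}e+\frac{s^2}{2e}+\frac\delta\pi .$$
Because $s\,{\rm E}t=2\omega\delta i$, Jensen's inequality in $Z$ bounds the first term by $\Psi(\omega i)\le\omega\Psi(i)$. The other terms add up to at most $\omega\delta(2\sqrt2/e+\delta/e+1/\pi)\le1.6\omega\delta$. This proves (11).

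*Lower bound.* We may assume $\delta\le2$. Under $u_l$, the MPM selects the one among $X_1,\dots,X_l$ that is nearest to $Y$. Hence $b_l=1-{\rm E}(1-Q)^{l-1}\ge{\rm E}\{1-e^{-(l-1)Q}\}$, where, by Jensen's inequality,
$$Q=\int_{-\delta|Z|}^{\delta|Z|}\phi(Y+v)dv\ge2\delta|Z|\phi(Y)e^{-\delta^2Z^2/6}.$$
Since $2\delta|Z|\phi(X)=VW$, facts (a) and (b) give
$$b_l\ge{\rm E}\Psi\{(l-1)V\}-\frac{\delta^2}{6e}-\frac\delta\pi\ge{\rm E}\Psi\{(l-1)V\}-0.5\delta.\qquad\square$$

### S.2 A lower bound from isolated pairs

For $a\in\{0,2\}$, $A>0$ and $w,w'\ge0$, define
$$K_{a,A}(w,w')=\frac1{2\sqrt\pi}\int_{-A}^A|v|^a\int\min\{w\phi(z),w'\phi(z-v)\}\,dz\,dv,$$
and let $K_a=K_{a,\infty}$. These functions are symmetric and homogeneous of degree one.

**Lemma 5.** For any matcher $\check\gamma$ and any weights $w_1,\dots,w_m\ge0$,
$$\sum_iw_iL_{a,i}(\check\gamma)\ge(1-2mA\delta)e^{-A^2\delta^2/4}\,\delta^{a+1}\sum_{i<j}K_{a,A}(w_i,w_j).$$

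*Proof:* We may assume $2mA\delta<1$. Let $E_{ij}$ be the event that $|X_i-X_j|\le A\delta$ and that every other $X_{j'}$ is farther than $A\delta$ from both. Condition on $X_1,\dots,X_m$. The pairs for which $E_{ij}$ occurs are disjoint.

For such a pair, any wrong decision under $\gamma=i$ or $\gamma=j$ costs at least $|X_i-X_j|^a$, and no decision is right under both. The two classes therefore contribute at least
$$|X_i-X_j|^a\int\min\{w_i\phi(z),w_j\phi(z-D)\}dz,\qquad D=(X_j-X_i)/\delta .$$
On $[-A,A]$, the density of $D$ is at least $\delta e^{-A^2\delta^2/4}/(2\sqrt\pi)$. Given $X_i$ and $X_j$, the other points stay away with probability at least $1-4mA\delta/\sqrt{2\pi}\ge1-2mA\delta$. Taking expectations completes the proof. □

Put $J_a=K_a(1,1)=\pi^{-1/2}\int|v|^a\Phi(-|v|/2)dv$. Direct calculation gives $J_0=2\sqrt2/\pi$ and $J_2=16\sqrt2/(3\pi)$, so that
$$H_0/J_0=\pi/2,\qquad H_2/J_2=3\pi/4. \tag{12}$$

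Let $L_a^*(l)$ be the minimum of $l^{-1}\sum_{i\le l}L_{a,i}$ over matchers. Thus $L_0^*(l)=b_l$ and $L_2^*(l)=S^*(u_l)$. If one selects the nearest of $X_1,\dots,X_l$, a wrong class at standardized distance $D$ from the true one beats it with probability $\Phi(-|D|/2)$. A union bound gives
$$L_a^*(l)\le(l-1)J_a\delta^{a+1}/2. \tag{13}$$
If $m\delta\to0$, Lemma 5 with weights $u_l$ and $A=(m\delta)^{-1/2}$ gives, uniformly in $l\le m$,
$$L_a^*(l)\ge\{1-o(1)\}(l-1)J_a\delta^{a+1}/2. \tag{14}$$

We also need the following estimate as $m\to\infty$:
$$\sum_{i<j\le m}K_a(i^{-2},j^{-2})\ge H_a\log m-O(1). \tag{15}$$
To prove it, let $f_a(x)=K_a(x^{-2},1)$, which is nonincreasing. We have
$$\int_0^\infty\min(w/x^2,w')dx=2\sqrt{ww'},\qquad\int\sqrt{\phi(z)\phi(z-v)}\,dz=e^{-v^2/8},$$
so $\int_0^\infty f_a=2H_a$. The substitution $x\mapsto1/x$, with symmetry and homogeneity, gives $\int_1^\infty f_a=\int_0^1f_a$. Hence $\int_0^1f_a=H_a$.

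The inequality $\min(w,w')\le w^{1/4}(w')^{3/4}$ shows that $f_a(x)=O(x^{-1/2})$. Therefore
$$\sum_{i=1}^{j-1}K_a(i^{-2},j^{-2})=\frac1{j^2}\sum_{i=1}^{j-1}f_a(i/j)\ge\frac1j\int_{1/j}^1f_a=\frac{H_a}j-O(j^{-3/2}).$$
Summing over $j$ gives (15).

### S.3 Proofs of Theorems 2 and 4

*Theorem 4(I).* By Lemma 1, $S(\hat\theta,u_l)\le H_2\delta^3(l-1)/2+H_2\delta^3$. By (12) and (14), this is at most $\{3\pi/4+o(1)\}S^*(u_l)+4\sqrt2\,\delta^3$, uniformly in $l$. Average with the weights $\lambda_l$ and use $S^*(p)\ge\sum_l\lambda_lS^*(u_l)$.

*Theorems 2(I) and 4(II).* Take $a=0$ and $a=2$, respectively. Suppose that a matcher satisfies the inequality in question for $p=u_1,\dots,u_m$. By (13), the partial sums of $L_{a,i}/\delta^{a+1}$ are bounded by those of $\kappa J_a(i-1)+C$. Since $i^{-2}$ is decreasing, summation by parts gives
$$\delta^{-a-1}\sum_{i\le m}i^{-2}L_{a,i}\le\kappa J_a\log m+2C. \tag{16}$$
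By (12), $\kappa J_a<H_a$. So for every large $m$, the left side of (15) strictly exceeds the right side of (16). For such an $m$, apply Lemma 5 with $w_i=i^{-2}$, taking first $A$ large and then $\delta$ small. This contradicts (16), and neither choice depends on the matcher.

*Theorem 2(II).* Fix $m$ and let $\gamma=i$. The MPPM errs whenever $w_j\Lambda_j>w_i$ for some $j\ne i$, and the events $E_{ij}$, $j\ne i$, are disjoint. Arguing as in Lemma 5, and letting $\delta\to0$ and then $A\to\infty$, we obtain
$$\liminf_{\delta\to0}\frac{M_i}\delta\ge\sum_{j\ne i}\frac1{2\sqrt\pi}\iint\phi(z)1_{\{w_j\phi(z-v)>w_i\phi(z)\}}dz\,dv .$$

Multiply by $i^{-2}$, sum over $i$, and combine the terms $(i,j)$ and $(j,i)$. For each $v$, these are the two weighted error probabilities of a likelihood ratio test, whose threshold is optimal when $i^2w_i=j^2w_j$. With $\mu_i=\log(i^2w_i)$, the pair $i<j$ thus contributes
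$$K_0(i^{-2},j^{-2})+j^{-2}\Delta(i/j,\mu_i-\mu_j).$$
Here
$$\Delta(x,\mu)=\frac1{2\sqrt\pi}\iint|x^{-2}\phi(z)-\phi(z-v)|\,dz\,dv,$$
with the integral taken over the set where $\log\{x^2\phi(z-v)/\phi(z)\}$ lies between $0$ and $\mu$.

The function $\Delta$ is continuous, is positive for $\mu\ne0$, and does not decrease as $\mu$ moves away from zero. So for any $\eta>0$, it is bounded away from zero when $|\mu|\ge\eta$ and $x$ lies in a compact subset of $(0,1]$.

By hypothesis, (16) holds for $a=0$, with $\kappa J_0=H_0$, for every $m$. Subtracting (15) and letting $m\to\infty$, we get
$$\sum_{i<j<\infty}j^{-2}\Delta(i/j,\mu_i-\mu_j)<\infty. \tag{17}$$

Fix $c>1$ and $\eta>0$ with $1+\eta<c(1-\eta)$. Consider the pairs with $(1-\eta)l\le i\le l$ and $cl\le j\le(1+\eta)cl$. Their number is of order $l^2$, each has $j^{-2}$ of order $l^{-2}$, and their total contribution to (17) tends to zero as $l\to\infty$. So for large $l$, one of them has $|\mu_i-\mu_j|<\eta$. By monotonicity,
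$$\frac{w_{\lfloor cl\rfloor}}{w_l}\ge\frac{w_j}{w_i}\ge e^{-\eta}\Big\{\frac{1-\eta}{c(1+\eta)}\Big\}^2 .$$
In the same way, the pairs with $l\le i\le(1+\eta)l$ and $(1-\eta)cl\le j\le cl$ give the upper bound $e^\eta[(1+\eta)/\{c(1-\eta)\}]^2$. Let $\eta\to0$. □

### S.4 Proof of Lemma 4

*Upper bound.* Lemma 1 gives $S_i(\hat\theta)\le4\sqrt2\,i\delta^3$. Since $4\sqrt2\,e^3<114$, it remains to show that
$$S_i(\hat\theta)\le4\sqrt2\,e^3\delta^2/(1+2\delta^2). \tag{18}$$
Use the notation of Section S.1 with $\eta=0$, so that $s^2=2\delta^2$. Condition on $(Y,Z)$, which determines $X_i$, and put $\nu=e^{-Z^2/4}$. The matcher minimizes $j/G_j$, which equals $i/\nu$ at $j=i$.

Fix $j\ne i$, condition also on $X_j$, and put $x=j/G_j$. The event $\hat\gamma=j$ requires that $x\nu\le i$ and that $j'\ge xG_{j'}$ for all $j'\ne i,j$. If $x\nu\le i$, then $x\nu G\le m$. As $G$ has a continuous distribution,
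$$\sum_{j'=1}^m{\rm P}(j'<xG)\ge\sum_{j'=1}^m{\rm P}(j'\le x\nu G)={\rm E}\lfloor x\nu G\rfloor\ge x\nu g-1 .$$
Dropping the terms $j'=i,j$ and using independence, we find that the conditional probability of $\hat\gamma=j$ is at most $\exp(3-j\nu g/G_j)$.

The $X_j$, $j\ne i$, are identically distributed, and $\sum_{j\ge1}e^{-jc}\le1/c$ for $c>0$. Hence
$${\rm E}_i\{(X_{\hat\gamma}-X_i)^2|Y,Z\}\le e^3e^{Z^2/4}\int(v-X_i)^2g^{-1}e^{-(Y-v)^2/(2s^2)}\phi(v)dv .$$
The integral is taken against the normal law with mean $Y/(1+s^2)$ and variance $s^2/(1+s^2)$, so it equals
$$\frac{(\delta Z-s^2X_i)^2}{(1+s^2)^2}+\frac{s^2}{1+s^2}.$$
Taking expectations, with ${\rm E}e^{Z^2/4}=\sqrt2$ and ${\rm E}(Z^2e^{Z^2/4})=2\sqrt2$, gives the bound $2\sqrt2\,e^3s^2/(1+s^2)$. This is (18).

*Lower bound.* Let $l_0=\min(l,\lceil2/\bar\delta\rceil)$, so that $l_0\ge2$ and $l_0\bar\delta\le3$. From the $l$ classes, form $\lfloor l/l_0\rfloor\ge l/(2l_0)$ disjoint groups of size $l_0$. In each group, choose two disjoint subgroups of size $\lfloor l_0/2\rfloor\ge l_0/3$. In $[0,3)$, choose $\lfloor1/\bar\delta\rfloor\ge1/(2\bar\delta)$ disjoint intervals of length $3\bar\delta$.

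Call a combination of a group and an interval *good* if some $X_i$ from the first subgroup lies in the left third of the interval, and some $X_j$ from the second lies in the right third. This has probability at least
$$[1-\exp\{-\phi(3)\bar\delta l_0/3\}]^2\ge c_1(l_0\bar\delta)^2$$
for an absolute constant $c_1>0$. Each good combination supplies a pair with $\bar\delta\le|X_i-X_j|\le3\bar\delta$, and these pairs are disjoint.

Condition on $X_1,\dots,X_m$. For such a pair, $(T-X_i)^2+(T-X_j)^2\ge\bar\delta^2/2$. The minimum of the densities of $Y$ under $\gamma=i$ and $\gamma=j$ integrates to at least $2\Phi(-3/2)$. The two conditional risks therefore add up to at least $\bar\delta^2\Phi(-3/2)$. Taking expectations, the average of $S_i$ over the $l$ classes is at least $c_1\Phi(-3/2)\,l_0\bar\delta^3/4$, and $l_0\bar\delta^3\ge\psi_l$. □

### S.5 Proof of Theorem 5

In each case of (i), we exhibit a model of the form (4), with $\delta/\delta_*\to1$, such that for every $\eta>0$,
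$$|\hat Z_j-Z_j|\le\eta(1+|Z_j|)\quad\text{for all }j \tag{19}$$
with ${\rm P}_i$-probability $1-o(\delta_*)$, uniformly in $i$. By (ii), it suffices to check this with $\hat\beta,\hat\tau$ replaced by $\beta,\tau$.

If the $k_i$ are equal, use (4) itself. Then
$$\hat Z_j=\frac{r_{\rm n}-r_j}{\sigma\delta_*}=\frac{\delta Z_j-(1-B)Y}{\sqrt B\,\delta_*},\qquad0\le1-B\le\delta_*^2 .$$
Now (19) follows because $\delta_*|Y|$ exceeds any fixed positive constant with probability $O(\delta_*^2)$.

In the other case, take $X_j=\alpha_j/\sigma$, $Y=r_{\rm n}/\sigma$ and $\delta=\tau/(\sigma\sqrt{k_{\rm n}})$. Then
$$\hat Z_j=(1+k_{\rm n}/k_j)^{-1/2}\{Z_j-\bar\epsilon_{j\cdot}/(\sigma\delta)\}.$$
Here (19) follows from
$${\rm P}\big(\max_j|\bar\epsilon_{j\cdot}|>\eta\sigma\delta\big)\le2m\exp\{-\eta^2k_*/(2k_{\rm n})\}=o(\delta_*).$$
This version of (4) describes an observer who is told $\alpha_1,\dots,\alpha_m$. Given these, the training data carry no further information on $\gamma$. Its minimum mismatch probability is therefore at most $M^*(p)$.

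Let $\eta<1/6$. On the event (19), $|\hat Z_j^2-Z_j^2|\le6\eta(1+Z_j^2)$ for all $j$, so $\hat\gamma_{\rm e}\ne i$ implies $F_{i,6\eta}$. By (11) and (8), uniformly over ordered $p$,
$$M(\hat\gamma_{\rm e},p)\le\frac{e^{3\eta}}{1-6\eta}\Big\{\frac\pi2M^*(p)+4\delta\Big\}+o(\delta_*).$$
Since $\eta$ is arbitrary, the theorem follows. □
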